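# How Many Lagrangian Minimizers Does Everywhere Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods for learning under pointwise constraints return minimizers of a reweighted training loss. We determine, up to constant factors, how many such minimizers must be combined to obtain a predictor that violates the constraints with probability at most $p$. The answer is an explicit function of $p$, the distance $\nu$ between the hypothesis class and its convex hull, the feasibility margin, the curvature of the constraint, and the overlap of the objective and constraint distributions. When the margin is of order $\nu$ and the distributions coincide, the number is $\Theta(\nu^{-1}\log(1/p))$ for strongly convex constraints and $\Theta(\nu^{-2}\log(1+\nu/p))$ for convex ones. The lower bound allows arbitrary multipliers, arbitrary aggregation and any sample size. The upper bound uses a fixed point at which one multiplier controls the variance of its minimizers at every sample. We also disprove a primal recovery guarantee of Boero, Hounie, Chamon and Ribeiro, and show that averages of $k$ minimizers have worst-case error of order $(\nu/k)^{1/3}$.

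## I. Introduction

We study primal recovery in *everywhere learning*, where a predictor minimizes an expected loss subject to a constraint that must hold at almost every data point. Boero et al. [1] analyze this problem for nonconvex classes that lie within distance $\nu$ of their convex hull. They prove that the constrained empirical problem has an objective error of order $\nu$, plus statistical terms, and a violation probability that vanishes with the sample size. That problem is hard to solve directly, so in practice one minimizes a Lagrangian. Proposition 3 of [1] asserts that some Lagrangian minimizer is also probably approximately feasible, and guarantees for all minimizers are left to future work.

We first show that this assertion fails. Under all of its hypotheses, every minimizer at every multiplier can violate the constraint with probability $1-4\sqrt\nu$ (Example 1). In general a dual method must therefore combine several minimizers. Our main result gives the number it needs (Theorem 1).

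The lower bound uses classes that contain feasible, nearly optimal predictors which no multiplier selects (Theorem 2). The optimal statistical multiplier of these problems is zero, so they are as easy as possible by the sensitivity criterion of [1]. They include its reliability formulation with the squared loss.

For the upper bound we let the multiplier respond to the variance of the loss among its own minimizers, as well as to the mean. A fixed point of this response leaves extra slack wherever the minimizers disagree (Lemma 1). A median of averages of these minimizers then matches the lower bound (Theorem 3).

We finish with methods that return a plain average. When the margin is of order $\nu$ and the distributions coincide, an explicit dual ascent attains the optimal count even if every minimization is charged (Proposition 1). When the margin is large, tightening the constraint trades violations for objective value, and the best trade-off has exponent $1/3$ (Proposition 2).

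### A. Related Work

**Primal recovery.** Nonconvex Lagrangian games may have only mixed solutions [5], and averaging dual iterates is the classical remedy in convex problems [6]. Rahimi et al. [4] quantify the obstruction for expectation constraints by a geometric constant. For nearly convex classes, Elenter et al. [3] bound the violation of expectation constraints by $O(\sqrt\nu)$. Boero, Nixon and Ribeiro [2] obtain that order for the mean size of pointwise violations. We use the same strong convexity mechanism. Those bounds concern one minimizer and do not control how often it violates the constraint.

**Boosting.** Freund [7] showed that $\Theta(s^{-2}\log(1/p))$ weak hypotheses of edge $s$ are necessary and sufficient for error $p$. Our lower bound borrows his idea of hypotheses that are noisy copies of a hidden label. Here they must also be the only exact Lagrangian minimizers of a nearly convex class. Reweighting has been used to minimize the maximal loss [8], and curvature is known to accelerate such games [9]. Freund's bound can be evaded at fixed VC dimension [10], and the dimension of our examples grows with the number of minimizers. To our knowledge, the effect of near convexity on this number has not been determined before.

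**Aggregation.** Sparsifying a mixture by sampling is due to Maurey [11], and the median of means goes back to [12]. We use both as tools.

## II. Primal Recovery

Let $\mathcal D_0$ and $\mathcal D$ be distributions of pairs $z=(x,y)$. Predictors in $\mathcal H=\{f_\theta\}$ take values in a compact interval. The parameter set is compact and $f_\theta(x)$ is continuous in $\theta$. We write $\ell(f,z)=\ell(f(x),y)$, often omitting $z$, and consider

$$P^\star=\min_{f\in\mathcal H}\ J(f):=\mathbb E_{\mathcal D_0}[\ell_0(f)]\quad\text{s.t.}\quad \ell(f,z)\le0\quad\mathcal D\text{-a.e.}\tag{P}$$

The violation probability is $\operatorname{viol}(f)=\mathcal D\{\ell(f)>0\}$. The data are $N_0$ i.i.d. samples from $\mathcal D_0$, with empirical objective $\hat J$, and $N$ i.i.d. samples from $\mathcal D$, with empirical mean $\hat{\mathbb E}$. A *Lagrangian minimizer* is a minimizer over $\mathcal H$ of

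$$\hat L(f,\lambda)=\hat J(f)+\hat{\mathbb E}[\lambda\,\ell(f)]$$

for some $\lambda\in\mathbb R^N_+$. Let $\hat{\mathcal H}$ be the closed convex hull of $\mathcal H$.

**Assumption 1 (Losses).** Both losses are 1-Lipschitz in the prediction and bounded by 1 in absolute value. The loss $\ell_0$ is $\mu$-strongly convex and $\ell$ is $\rho$-strongly convex, where $0<\mu\le1/2$ and $0\le\rho\le1/2$.

**Assumption 2 (Near universality).** Every $g\in\hat{\mathcal H}$ is within uniform distance $\nu>0$ of some $f\in\mathcal H$.

**Assumption 3 (Margin).** For some $s\in[8\nu,1]$, there are $\phi\in\hat{\mathcal H}$ and a function $0\le\lambda_s\le\gamma$ such that $\ell(\phi)\le-s$ holds $\mathcal D$-a.e. and

$$J(g)+\mathbb E_{\mathcal D}[\lambda_s(\ell(g)+s)]\ge J(\phi)\qquad\text{for all }g\in\hat{\mathcal H}.$$

**Assumption 4 (Overlap).** The input marginal of $\mathcal D$ is at most $\kappa$ times that of $\mathcal D_0$, where $\kappa\in[1,\infty]$. The value $\kappa=\infty$ imposes no condition.

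Assumption 3 says that the convex relaxation tightened by $s$ has a bounded multiplier. It strengthens Assumption 8 of [1], which tightens by $\nu$ and asks only that a multiplier exist. The *reliability* formulation of [1], in which $\ell=\ell_0-c$ and $\mathcal D=\mathcal D_0$, has $\rho=\mu$ and $\kappa=1$.

Let $\mathcal R$ be the larger of the expected Rademacher complexities of the two loss classes. We collect the statistical errors in

$$\zeta=C_0\Big(1+\gamma+\frac s\nu\Big)\Big(\mathcal R+\sqrt{\log(2/\delta)/\min\{N,N_0\}}\Big),$$

where $C_0$ is a large absolute constant and $\delta\in(0,1)$. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $\mu$ and $\gamma$.

### A. One minimizer is not enough

**Example 1.** Let $\mathcal D=\mathcal D_0$ be uniform on $\{1,\dots,n\}$, with $n\ge2$, and put $\nu=1/(16n^2)$. For predictions $u\in[-1,1]$, take

$$\ell_0(u)=(1-u)^2/4,\qquad \ell(u)=\ell_0(u)-(1-\nu)^2/4.$$

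The class consists of $f_j=\sqrt\nu\,\mathbb 1\{x=j\}$ and of all $\psi-\nu$, where $\psi=\sum_j\alpha_jf_j$ is a convex combination. It satisfies Assumption 2. At every input,

$$\sum_j\alpha_j\ell_0(f_j)\le\ell_0(\psi)+\nu/4<\ell_0(\psi-\nu).$$

Hence, for every sample and multiplier, each Lagrangian minimizer is some $f_j$. Its violation probability is $1-1/n=1-4\sqrt\nu$.

All hypotheses of [1, Proposition 3] hold. The domain is finite, which gives uniform convergence. The $f_j$ have equal objective and $\frac1n\sum_j\ell(f_j)\le-\nu$, so zero is an optimal statistical multiplier. The constant $4\nu$ minimizes $J$ on $\hat{\mathcal H}$ and satisfies the constraint tightened by $\nu$, so zero is also optimal for the tightened relaxation. Finally, the constant $3\nu$ is a strictly feasible member of $\mathcal H$, so the empirical dual optimum is attained. ∎

The example contradicts that proposition for large $N$. Its proof represents supergradients of the dual function by the positive parts of the constraint vectors. Supergradients are convex combinations of the signed vectors, in which violations can cancel. The primal guarantee [1, Theorem 4] does not use this step.

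### B. Lagrangian learners

**Definition 1.** A *$k$-model learner* knows the losses, the constants in Assumptions 1–4, the samples, and the values of every $f_\theta$ at the sampled inputs. It adaptively selects at most $k$ Lagrangian minimizers, choosing the multipliers and breaking ties itself, and receives these functions in full. It may use randomness and may output any predictor.

Computation on the training set is free in this model. The learner is charged only for the trained models that it can evaluate on new inputs. Lower bounds therefore apply both to ensemble size and to the number of calls to a Lagrangian oracle.

**Definition 2.** Fix the constants in Assumptions 1–4 and let $\delta=1/10$. The number $k^\star(p)$ is the least $k$ for which there are a $k$-model learner and a threshold $\zeta^\star>0$ with the following property. For all problems satisfying the assumptions and all sample sizes with $\zeta\le\zeta^\star$, the output has $\operatorname{viol}\le p$ with probability at least $1/2$.

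## III. The Number of Lagrangian Minimizers

With the convention $\nu/0=\infty$, define

$$V=\min\Big\{1,\frac\nu\rho\Big\},\qquad a=\min\Big\{1,\frac{\kappa\nu}{V+s^2}\Big\}.$$

**Theorem 1 (Optimal number of minimizers).** *For $8\nu\le s\le1/20$ and $0<p\le1/20$,*

$$k^\star(p)=\Theta(K),\qquad K=1+\frac{\log(1+a/p)}{\log(1+s^2/V)}.$$

*The upper bound is attained by a learner whose output also satisfies $|J(\hat f)-P^\star|=O(s)$.*

*Proof.* The result combines Theorems 2 and 3 below. See Appendix E. ∎

### A. Lower bound

**Theorem 2.** *Let $8\nu\le s\le1/20$, $\rho\in[0,1/2]$, $\kappa\in[1,\infty]$ and $0<w\le V/8$. Put*

$$a_w=\min\Big\{1,\frac{\kappa\nu}{24(w+25s^2)}\Big\}.$$

*For every $k$-model learner and all $N,N_0$, there is a problem satisfying Assumptions 1–4, with $\mu=1/2$ and $\gamma=0$, on which*

$$\operatorname{viol}(\hat f)\ge\frac{a_w}{10}\Big(1+\frac{50s^2}{w}\Big)^{-k}$$

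*with probability at least $3/4$. The problem also satisfies the hypotheses of [1, Theorem 4], with optimal multiplier zero and uniform convergence rates that depend only on $k,s,w$. For $\rho=1/2$ and $\kappa=1$ it is a reliability problem with squared loss.*

*Proof.* See Appendix A. ∎

The minimizers in this construction carry noise of variance about $w$ on a region of probability $a_w$. Their noiseless average is feasible, but the class contains it only after a shift of size $\nu$ in the wrong direction. The Lagrangian always prefers the noise to the shift. On the same problems, the violation probability of the constrained empirical rule tends to zero.

### B. Upper bound

A *mixture* $\pi$ is a finitely supported distribution on $\mathcal H$. For $f\sim\pi$, let $\bar f_\pi(x)$ and $\Sigma_\pi(x)$ be the mean and variance of $f(x)$. Let $h_\pi(z)$ and $v_\pi(z)$ be the mean and variance of $\ell(f,z)$. Define

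$$r_\pi=h_\pi+\xi v_\pi+\frac s2,\qquad \xi=\frac{\rho s}{16\nu},\qquad C_1=\frac{2(2\gamma+7)}\mu.$$

**Lemma 1 (Variance-balancing multiplier).** *Let Assumptions 1–4 hold and $\zeta\le\nu$. The training information in Definition 1 determines a multiplier $\lambda$ and a mixture $\pi$ of minimizers of $\hat L(\cdot,\lambda)$ such that, with probability at least $1-\delta$,*

1. *$r_\pi\le0$ at every constraint sample, and $\mathcal D\{r_\pi>s/4\}\le4\zeta/s$;*
2. *$\mathbb E_{\mathcal D_0}\Sigma_\pi\le C_1\nu$;*
3. *$|J(\bar f_\pi)-P^\star|\le(1+\gamma)s$.*

*Proof.* See Appendix C. ∎

The variance $v_\pi$ is concave in $\pi$, so $r_\pi\le0$ is not a convex constraint. This is why the proof uses a fixed point instead of the minimax theorem.

Now draw $2q-1$ independent blocks of $k_0$ independent predictors from $\pi$. Average within each block, and let $\hat f$ be the pointwise median of the averages. This is a $(2q-1)k_0$-model learner.

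**Theorem 3.** *On the event of Lemma 1, with expectations over these draws,*

$$\mathbb E\operatorname{viol}(\hat f)\le\frac{16\min\{V,C_1\kappa\nu\}}{k_0s^2}\Big(\frac{64V}{k_0s^2}\Big)^{q-1}+\frac{4\zeta}s,\tag{1}$$

$$\mathbb E|J(\hat f)-P^\star|\le(1+\gamma)s+\sqrt{2C_1\nu/k_0}.\tag{2}$$

*Proof.* See Appendix D. ∎

### C. Discussion

Theorem 1 specializes as follows, up to constant factors.

| Constraint | General margin $s$ | Margin $s=\Theta(\nu)$ |
|---|---|---|
| $\rho=1/2$, any $\kappa$ | $1+\dfrac{\log(1/p)}{\log(1+s^2/\nu)}$ | $\nu^{-1}\log(1/p)$ |
| $\rho=0$, $\kappa=1$ | $1+s^{-2}\log(1+\nu/p)$ | $\nu^{-2}\log(1+\nu/p)$ |
| $\rho=0$, $\kappa=\infty$ | $s^{-2}\log(1/p)$ | $\nu^{-2}\log(1/p)$ |

**Curvature changes the dependence on $p$.** Weighting a strongly convex constraint penalizes noise at that sample, whereas weighting a linear constraint does not. In the second row the noise can concentrate on a region of probability about $p$. The count is then $\Theta(1+\nu/(ps^2))$ for $p\ge\nu$, which is polynomial in $1/p$.

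**Near universality helps only through curvature or overlap.** At a fixed margin, the first two rows fall to a constant as $\nu\to0$. The third row is Freund's bound, and it persists for every $\nu>0$.

## IV. Averaged Dual Methods

### A. Counting every minimization

Lemma 1 does not bound the work needed to find its multiplier. At margin $\Theta(\nu)$ and $\kappa=1$, an explicit iteration suffices. Put $\eta=(s+\rho)/16$ and $c=\mu/4$. Starting from $W_0=0\in\mathbb R^N$, compute

$$\lambda_t=\frac c\eta\big(e^{\eta(W_{t-1}-s/2)}-1\big)_+,\qquad f_t\in\arg\min_{\mathcal H}\hat L(\cdot,\lambda_t),\qquad W_t=W_{t-1}+\ell(f_t)+\frac s2.$$

As in [13], the update is additive for small multipliers and multiplicative for large ones.

**Proposition 1.** *Let Assumptions 1–4 hold with $\kappa=1$ and $\zeta\le\nu$, and let $p\in(0,1)$. There is $T=O(\log(1+\eta/p)/(\eta s))$ such that, with probability at least $1-\delta$ and for any choice of minimizers, $\bar f=\frac1T\sum_tf_t$ satisfies*

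$$\operatorname{viol}(\bar f)\le p+4\zeta/s,\qquad |J(\bar f)-P^\star|=O(s).$$

*Proof.* See Appendix F. ∎

For $s=\Theta(\nu)$ we have $V=\Theta(\nu/\eta)$ and $a=\Theta(\eta)$, so $T=O(K)$. Theorem 1 then also gives the optimal total number of Lagrangian minimizations.

### B. Problems with a large margin

Suppose that $\kappa=1$ and that Assumption 3 holds for all $s\in[8\nu,1/2]$. For $k\le(64\nu)^{-2}$, apply Theorem 3 with $q=1$, $k_0=k$ and $s=(\nu/k)^{1/3}$. As $\zeta\to0$, an average of $k$ minimizers has expected violation probability and objective error $O((\nu/k)^{1/3})$. This rate is optimal.

**Proposition 2 (Cube-root law).** *Let $1\le k\le(64\nu)^{-2}$. There is a problem with $\mathcal D=\mathcal D_0$ that satisfies Assumptions 1–4 for all $s\in[8\nu,1/2]$, with $\mu=1/2$, $\rho=0$ and $\gamma=1$, and has the following property. With probability tending to one as $N_0\to\infty$, every convex combination $g$ of $k$ Lagrangian minimizers satisfies*

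$$\max\{\operatorname{viol}(g),\,J(g)-P^\star\}\ge\tfrac1{32}(\nu/k)^{1/3}.$$

*Proof.* See Appendix G. ∎

Thus the best worst-case guarantee for one minimizer is $\Theta(\nu^{1/3})$, even with a constant margin and freely chosen multipliers. Averaging needs $\Theta(\nu^{-2})$ minimizers to reach the $O(\nu)$ error of the primal rule.

## V. Conclusions

A small duality gap and a bounded multiplier do not make Lagrangian minimizers feasible. We determined how many must be combined to restore feasibility, and how this number depends on the richness of the class.

The upper bounds concern real-valued predictions. The lower bounds use constructed classes and make no claim about a particular architecture. They also do not cover augmented Lagrangians, which change the loss being minimized. We determined the total number of oracle calls, as opposed to the number of retained models, only for $s=\Theta(\nu)$ and $\kappa=1$.

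## Appendix A. Proof of Theorem 2

**Construction.** Let $m=5s$. Choose a rational $\beta\in(0,1)$ such that $\sigma=m/\beta$ satisfies $w/2\le\sigma^2-m^2\le w$. Then $\sigma<1/2$ and $\rho w\le\nu/8$. Choose $n$ so that $n(1-\beta)/2$ is an integer of size at least $2k^2$. Let

$$\Omega=\Big\{(y,b)\in\{\pm1\}\times\{\pm1\}^n:\ \textstyle\sum_jb_j=y\beta n\Big\}.$$

Take a set $A$ with $R|\Omega|$ elements and an $R$-to-one map $\omega:x\mapsto(y(x),b(x))$ from $A$ onto $\Omega$. Both $R$ and $\omega$ are chosen below. Add one input $x_0$ with $y(x_0)=1$. The label of $x$ is $y(x)$.

The distributions $\mathcal D$ and $\mathcal D_0$ spread masses $a_w$ and $a_w/\kappa$ uniformly on $A$, and put the rest on $x_0$. Assumption 4 holds, and $3\sigma^2\mathcal D_0(A)\le\nu/8$. For $u\in[-1,1]$, set

$$\ell_0(u,y)=\frac{(u-y)^2}4,\qquad\ell(u,y)=s-\frac{yu}2+\frac{\rho u^2}2.$$

Assumption 1 holds, and $\ell=\ell_0-(1/4-s)$ when $\rho=1/2$.

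Let $f_j=\sigma b_j$ on $A$ and $f_j(x_0)=m$. The class consists of the $f_j$ and all $\psi-\nu y$, where $\psi=\sum_j\alpha_jf_j$ is a convex combination. Its hull consists of the functions $\psi-\tau y$ with $0\le\tau\le\nu$. This gives Assumption 2.

**Only the $f_j$ are minimizers.** Both losses decrease in $yu$ with slope of magnitude greater than $1/4$ when $yu\le\sigma$. Replacing $\psi$ by $\psi-\nu y$ therefore raises each loss by more than $\nu/4$ everywhere.

Compare $\psi$ with the mixture $\alpha'_j=(1-2\rho\sigma)\alpha_j+2\rho\sigma/n$. Their losses agree at $x_0$. On $A$ we have $f_j^2=\sigma^2$ and $\sigma^2-\psi^2\le2\sigma(\sigma-y\psi)$, so

$$\sum_j\alpha'_j\ell(f_j)-\ell(\psi)=\rho\sigma(y\psi-m)+\frac\rho2(\sigma^2-\psi^2)\le\rho\sigma(\sigma-m)\le\frac\nu8,$$

$$\sum_j\alpha'_j\ell_0(f_j)-\ell_0(\psi)=\rho\sigma(y\psi-m)+\frac{\sigma^2-\psi^2}4\le\frac{3\sigma^2}4.$$

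Let $E$ be the event that at most a fraction $\nu/(3\sigma^2)$ of the objective samples lie in $A$. By Markov's inequality, $\Pr(E)\ge7/8$. On $E$, for every $\psi$ and every $\lambda\ge0$,

$$\sum_j\alpha'_j\hat L(f_j,\lambda)<\hat L(\psi-\nu y,\lambda).$$

Hence every Lagrangian minimizer is some $f_j$. The same argument applies to the statistical Lagrangian.

**Remaining assumptions.** Since $m\le1/4$, at every input

$$\frac1n\sum_j\ell(f_j)\le s-\frac m2+\frac{\rho(m^2+w)}2\le-s.\tag{3}$$

By convexity, $\phi=\frac1n\sum_jf_j=my$ has margin $s$. By symmetry $\mathbb E_{\mathcal D_0}[yf_j]=m$, so Jensen's inequality gives $J(g)\ge(1-m)^2/4=J(\phi)$ on $\hat{\mathcal H}$. Thus zero is an optimal multiplier of the relaxation for every tightening up to $s$.

The $f_j$ have equal objective, so (3) shows that zero is also optimal for the statistical dual of (P). The empirical dual optimum is attained because $\phi-\nu y\in\mathcal H$ is strictly feasible.

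The class lies in the hull of $2n$ functions bounded by 1, so $\mathcal R\le\sqrt{2\log(2n)/\min\{N,N_0\}}$. The constraint is a fixed threshold on $yf(x)$, which ranges over a linear space of dimension at most $n+1$. Its indicator class therefore has VC dimension at most $n+1$. Neither bound depends on $R$ or $\omega$.

**Information available to the learner.** Draw $\omega$ uniformly. Fix the learner's randomness and sampled inputs satisfying $E$; these are independent of $\omega$. Reveal $\omega$ at the sampled inputs. Each selected minimizer reveals one coordinate $b_j$ on all of $A$. Pad the selected indices to a set $I$ of size $k$.

Partition $A$ into cells $A_e=\{x:b_I(x)=e\}$. Let $P_y(e)$ be the probability of $b_I=e$ under the uniform law on $\Omega$, conditioned on the label $y$. The cell $A_e$ contains exactly $|A|P_y(e)/2$ inputs with label $y$.

Permuting the unsampled inputs within a cell leaves all revealed information unchanged. Conditionally on that information, their labels are therefore uniformly arranged, independently across cells.

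Every prediction $u$ violates the constraint for a label with $yu\le0$. Fix such a label for each $\hat f(x)$, and let $X$ count the unsampled inputs of $A$ that carry it. Conditionally,

$$\mathbb EX\ge\frac{|A|}2\sum_e\min_yP_y(e)-N-N_0,\qquad\operatorname{Var}X\le|A|.$$

The variance bound holds because each cell contributes a constant plus twice a hypergeometric variable.

**Testing error.** Let $Q_y$ be the law of $k$ independent signs with mean $y\beta$. Each sign occurs at least $2k^2$ times in $b$, so

$$P_y(e)\ge\Big(1-\frac1{2k}\Big)^kQ_y(e)\ge\frac{Q_y(e)}2.$$

By the Cauchy–Schwarz inequality,

$$\sum_e\min_yQ_y(e)\ge\frac12\Big(\sum_e\sqrt{Q_1(e)Q_{-1}(e)}\Big)^2=\frac12(1-\beta^2)^k.$$

Thus $\mathbb EX\ge|A|(1-\beta^2)^k/8-N-N_0$. For large $R$, Chebyshev's inequality gives $X/|A|\ge(1-\beta^2)^k/10$ with conditional probability at least $7/8$.

Now $\operatorname{viol}(\hat f)\ge a_wX/|A|$ and $1-\beta^2\ge(1+50s^2/w)^{-1}$. The claimed bound holds with probability at least $3/4$ on average over $\omega$, and hence for some fixed $\omega$. ∎

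## Appendix B. Basic Inequalities

In this appendix and in Appendices C and F, $\mathbb E$ denotes $\mathbb E_{\mathcal D}$. Put $\Delta_f=\ell(f)-\ell(\phi)$. With probability at least $1-\delta$, we have $\ell(\phi)\le-s$ on the constraint samples, and each of the following is at most $\zeta$ for all $f\in\mathcal H$ and all mixtures $\pi$:

$$|\hat J(f)-J(f)|,\qquad(\mathbb E-\hat{\mathbb E})[\lambda_s(\ell(f)+s)],\qquad(\hat{\mathbb E}-\mathbb E)\Delta_f^2,$$

$$(\mathbb E-\hat{\mathbb E})(r_\pi)_+,\qquad(\mathbb E-\hat{\mathbb E})(h_\pi+s/4)_+.\tag{4}$$

Indeed, convex hulls preserve Rademacher complexity, and coordinatewise $L$-Lipschitz maps multiply it by at most $L$. Since $v_\pi=\mathbb E_{f\sim\pi}\ell(f)^2-h_\pi^2$, all five classes have complexity at most $(4+\gamma+4\xi)\mathcal R$. They are bounded by $2+2\gamma+\xi$. Symmetrization and McDiarmid's inequality then give (4); see [14, Chapter 26]. We work on this event, with $\zeta\le\nu$.

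Let $f$ minimize $\hat L(\cdot,\lambda)$ and let $g\in\hat{\mathcal H}$. Comparing $f$ with a $\nu$-approximation of $g$ in $\mathcal H$ gives

$$J(f)+\hat{\mathbb E}[\lambda\ell(f)]\le J(g)+\hat{\mathbb E}[\lambda\ell(g)]+\nu(3+\hat{\mathbb E}\lambda).\tag{5}$$

Write $J_\pi=\mathbb E_{f\sim\pi}J(f)$, which is at least $J(\bar f_\pi)$. Apply Assumption 3 and (4) to each $f$ and average to obtain

$$J(\phi)-J_\pi\le\nu+\gamma\hat{\mathbb E}(h_\pi+s)_+.\tag{6}$$

Applying Assumption 3 to $\bar f_\pi$ and using $\ell(\bar f_\pi)\le h_\pi$ gives

$$J(\phi)-J(\bar f_\pi)\le\gamma\,\mathbb E(h_\pi+s)_+.\tag{7}$$

Finally, a $\nu$-approximation of $\phi$ is feasible for (P), and Assumption 3 applies to a solution of (P). Hence

$$P^\star-\nu\le J(\phi)\le P^\star+\gamma s.\tag{8}$$

## Appendix C. Proof of Lemma 1

**Fixed point.** Represent a mixture by its means of $\hat J(f)$, $\ell(f,z_i)$ and $\ell(f,z_i)^2$, for $i=1,\dots,N$. These vectors form a compact convex set $\mathcal M\subset\mathbb R^{2N+1}$, on which $r_\pi(z_i)$ is continuous. Let $\Lambda=2\gamma+4$ and $\mathcal B=\{\lambda\ge0:\hat{\mathbb E}\lambda\le\Lambda\}$. Consider the correspondence

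$$(\pi,\lambda)\ \longmapsto\ \arg\min_{\pi'\in\mathcal M}\mathbb E_{f\sim\pi'}\hat L(f,\lambda)\ \times\ \arg\max_{\lambda'\in\mathcal B}\hat{\mathbb E}[\lambda'r_\pi].$$

It has nonempty convex values and a closed graph on the compact convex set $\mathcal M\times\mathcal B$. Kakutani's theorem gives a fixed point $(\pi,\lambda)$. Any mixture representing it is supported on minimizers of $\hat L(\cdot,\lambda)$. Put $t=\hat{\mathbb E}\lambda$.

**Variance.** Average (5) over $f\sim\pi$ with $g=\bar f_\pi$. Strong convexity yields

$$\frac\mu2\mathbb E_{\mathcal D_0}\Sigma_\pi+\frac\rho2\hat{\mathbb E}[\lambda\Sigma_\pi]\le\nu(3+t).$$

This proves item 2. Since $\ell$ is 1-Lipschitz, $v_\pi\le\Sigma_\pi$, and therefore $\xi\hat{\mathbb E}[\lambda v_\pi]\le s(3+t)/8$.

**Feasibility.** Average (5) with $g=\phi$ and use $\nu\le s/8$. Together with the last bound, this gives

$$\hat{\mathbb E}[\lambda r_\pi]+J_\pi-J(\phi)\le-\frac{st}2+\frac{s(3+t)}4=\frac{s(3-t)}4.\tag{9}$$

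Suppose that $M=\max_ir_\pi(z_i)>0$. Since $\lambda$ is a best response, $t=\Lambda$ and $\hat{\mathbb E}[\lambda r_\pi]=\Lambda M$. Also $h_\pi+s\le r_\pi+s/2$, so (6) and (9) imply

$$(\Lambda-\gamma)M\le\frac{s(3-\Lambda)}4+\frac s8+\frac{\gamma s}2=-\frac s8.$$

This is a contradiction. Thus $r_\pi\le0$ on the sample, and (4) gives $\mathbb E(r_\pi)_+\le\zeta$. Markov's inequality completes item 1.

**Objective.** Since $r_\pi\le0$ on the sample and $0\in\mathcal B$, we have $\hat{\mathbb E}[\lambda r_\pi]=0$. Then (9) gives $J(\bar f_\pi)\le J(\phi)+3s/4$, while (7) gives $J(\bar f_\pi)\ge J(\phi)-\gamma(s/2+\zeta)$. Item 3 follows from (8). ∎

## Appendix D. Proof of Theorem 3

**Feasibility.** Fix $z$ with $r_\pi(z)\le s/4$. Then $-h_\pi\ge s/4+\xi v_\pi$, so $h_\pi^2\ge\max\{s^2/16,\ s\xi v_\pi\}$. Since $v_\pi\le1$,

$$v_\pi/h_\pi^2\le16\min\{v_\pi,V\}/s^2.$$

By convexity, a block average is infeasible at $z$ only if the average loss of the block is positive. Chebyshev's inequality bounds this probability by

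$$u(z)=\frac{16\min\{v_\pi(z),V\}}{k_0s^2}.$$

The feasible predictions at $z$ form an interval. If the median lies outside it, so do at least $q$ block averages. This has probability at most

$$\binom{2q-1}{q}u(z)^q\le u(z)\Big(\frac{64V}{k_0s^2}\Big)^{q-1}.$$

Assumption 4 gives $\mathbb E_{\mathcal D}v_\pi\le C_1\kappa\nu$. Integrating over $z$ and adding the exceptional set of Lemma 1 proves (1).

**Objective.** At each input, at least $q$ block averages $g_i$ are as far from $\bar f_\pi$ as the median is. Hence

$$\mathbb E(\hat f-\bar f_\pi)^2\le\frac1q\sum_i\mathbb E(g_i-\bar f_\pi)^2\le\frac{2\Sigma_\pi}{k_0}.$$

Lipschitz continuity, the Cauchy–Schwarz inequality and Lemma 1 give (2). ∎

## Appendix E. Proof of Theorem 1

**Upper bound.** Take $\zeta^\star=\min\{\nu,sp/80\}$, and note that $\min\{V,C_1\kappa\nu\}\le C_1a(V+s^2)$. We make the first term of (1) at most $p/20$.

If $a\le p$, choose $q=1$ and $k_0=\lceil320C_1a(V+s^2)/(ps^2)\rceil$. This uses $O(1+aV/(ps^2))=O(K)$ minimizers.

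If $a>p$, choose $k_0=\lceil64e(1+V/s^2)\rceil$. The first term of (1) is then at most $C_1a\,[e(1+s^2/V)]^{1-q}$. It suffices to take

$$q=O\Big(1+\frac{\log(1+a/p)}{1+\log(1+s^2/V)}\Big).$$

For $V\ge s^2$ this gives $qk_0=O(Vs^{-2}\log(1+a/p))=O(K)$. For $V<s^2$ it gives $k_0=O(1)$ and $q=O(K)$.

In both cases $k_0\ge\nu/s^2$, so (2) is $O(s)$, and (1) is at most $p/10$. Two applications of Markov's inequality give $\operatorname{viol}\le p$ and objective error $O(s)$ with probability at least $7/10$.

**Lower bound.** Suppose that a $k$-model learner meets Definition 2. The convergence rates in Theorem 2 allow sample sizes with $\zeta\le\zeta^\star$. Therefore, for every $w\in(0,V/8]$,

$$k\log(1+50s^2/w)\ge\log\big(a_w/(10p)\big).\tag{10}$$

If $a\ge12000p$, take $w=V/8$. Then $a_w\ge a/600$, so the right side of (10) is $\Omega(\log(1+a/p))$. The left side is at most $400k\log(1+s^2/V)$. Since $k\ge1$, we get $k=\Omega(K)$.

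If $a<12000p$, take $w=aV/(96000p)\le V/8$. The inequality $1/\log(1+x)\le1+1/x$ gives $K=O(1+w/s^2)$, so we may assume $w>s^2$. Since $\kappa\nu\ge aV$,

$$a_w\ge\min\{1,\kappa\nu/(624w)\}\ge20p.$$

Now (10) gives $k\ge w\log2/(50s^2)=\Omega(K)$. ∎

## Appendix F. Proof of Proposition 1

**One minimization.** Write $\Delta_t=\Delta_{f_t}$. Apply (5) with $g=(f_t+\phi)/2$ and multiply by two. Strong convexity, $|\Delta_t|\le|f_t-\phi|$ and (4) give

$$J(f_t)-J(\phi)+\hat{\mathbb E}\big[\lambda_t(\Delta_t+\rho\Delta_t^2/4-2\nu)+c\Delta_t^2\big]\le7\nu.\tag{11}$$

**Potential.** Let $\Phi(u)=c(e^{\eta u_+}-1-\eta u_+)/\eta^2$, so that $\lambda_t=\Phi'(W_{t-1}-s/2)$. This function is convex and nondecreasing. On $[u-2,u+2]$ its second derivative is at most $2(c+\eta\Phi'(u))$ almost everywhere.

We have $W_t\le W_{t-1}-s/2+\Delta_t$ and $|\Delta_t|\le2$. Taylor's inequality at $W_{t-1}-s/2$, followed by convexity, yields

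$$\Phi(W_t)\le\Phi(W_{t-1})+\lambda_t(\Delta_t-s/2+\eta\Delta_t^2)+c\Delta_t^2.$$

Since $\eta\Delta_t^2\le s/4+\rho\Delta_t^2/4$ and $2\nu\le s/4$, we can apply (11) and sum over $t$. For the uniform mixture $\pi$ of $f_1,\dots,f_T$,

$$\hat{\mathbb E}\Phi(W_T)+T(J_\pi-J(\phi))\le7\nu T.\tag{12}$$

Now $W_T=T(h_\pi+s/2)$ and $\gamma u_+\le\Phi(u)/2+\gamma^2/c$. Combining (6) and (12) gives

$$\hat{\mathbb E}\Phi(W_T)\le(2+\gamma)Ts+2\gamma^2/c.$$

**Feasibility.** Convexity gives $\Phi(u)\ge\frac{4u}{Ts}\Phi(Ts/4)$ for $u\ge Ts/4$. Also $e^x-1-x\ge x(e^{x/2}-1)$ for $x\ge0$. Consequently, for $T\ge1/s$,

$$\frac4s\hat{\mathbb E}(h_\pi+s/4)_+\le\frac{\hat{\mathbb E}\Phi(W_T)}{\Phi(Ts/4)}\le\frac{4\eta(2+\gamma+2\gamma^2/c)}{c\,(e^{\eta Ts/8}-1)}.$$

Take $T=\lceil C\log(1+\eta/p)/(\eta s)\rceil$ with $C=32(2+\gamma+2\gamma^2/c)/c$. Then $T\ge1/s$, and the right side is at most $p$ by Bernoulli's inequality. By (4),

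$$\operatorname{viol}(\bar f)\le\frac4s\mathbb E(h_\pi+s/4)_+\le p+\frac{4\zeta}s.$$

**Objective.** Inequality (12) gives $J(\bar f)\le J(\phi)+7\nu$, and (7) gives $J(\bar f)\ge J(\phi)-\gamma(s+\zeta)$. Conclude with (8). ∎

## Appendix G. Proof of Proposition 2

**Construction.** Put $\varepsilon=(\nu/k)^{1/3}$, $\sigma=\varepsilon\sqrt k/2$ and $n=2k$. Then $16\nu\le\varepsilon\le1/4$, $\sigma\le1/8$ and $\sigma^2\varepsilon=\nu/4$.

The inputs are $x_0$, $x_1$ and the cube $\{\pm1\}^n$. Their masses are $1/2$, $1/2-\varepsilon$ and $\varepsilon$, the last spread uniformly. For $u\in[-1,1]$, let $\ell_0=(1+u)^2/4$. Let $\ell=-1$ at $x_0$ and $\ell=-u$ elsewhere, with the label distinguishing the two cases.

For $\tau\in[0,1/2]$ and a probability vector $\alpha$, define

$$\psi_{\tau,\alpha}(x_0)=0,\qquad\psi_{\tau,\alpha}(x_1)=\tau,\qquad\psi_{\tau,\alpha}(b)=\tau+\sigma\sum_j(\alpha_j-1/n)b_j.$$

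The class contains $\psi_{\tau,\alpha}$ when $\alpha$ is a coordinate vector, and $\psi_{\tau,\alpha}+\nu\mathbb 1_{x_0}$ for every $\alpha$. Assumptions 1, 2 and 4 hold.

For Assumption 3, take $\phi=\psi_{s,\alpha}$ with $\alpha$ uniform. Set $\lambda_s=(1+s)/2$ away from $x_0$ and $\lambda_s(x_0)=0$. The required inequality then holds pointwise. The predictor $\nu\mathbb 1_{x_0}$ is feasible, so $P^\star\le1/4+\nu/2$.

**Minimizers.** Compare $\psi_{\tau,\alpha}+\nu\mathbb 1_{x_0}$ with the $\alpha$-mixture of coordinate predictors at the same $\tau$. Their mean constraint values agree. The empirical objective of the former exceeds that of the mixture by at least

$$\frac\nu2\hat{\mathcal D}_0(x_0)-\frac{\sigma^2}4\hat{\mathcal D}_0(\{\pm1\}^n),$$

where $\hat{\mathcal D}_0$ is the empirical objective distribution. This quantity converges in probability to $3\nu/16$. When it is positive, every Lagrangian minimizer is a coordinate predictor.

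**Averages.** A convex combination of $k$ such predictors is $g=\psi_{\tau,\alpha}$, where $\alpha$ has at most $k$ nonzero entries. The sum $Z=\sum_j(\alpha_j-1/n)b_j$ is symmetric and satisfies

$$\mathbb EZ^2=\|\alpha\|_2^2-1/n\ge1/(2k),\qquad\mathbb EZ^4\le3(\mathbb EZ^2)^2.$$

The Paley–Zygmund inequality gives $\Pr(Z^2>\mathbb EZ^2/2)\ge1/12$. Therefore $\Pr(\sigma Z<-\varepsilon/4)\ge1/24$.

If $\tau\le\varepsilon/4$, then $\operatorname{viol}(g)\ge\varepsilon/24$. Otherwise Jensen's inequality gives $J(g)\ge1/4+\tau/4$, and

$$J(g)-P^\star\ge\varepsilon/16-\nu/2\ge\varepsilon/32.\qquad∎$$
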